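# A short proof of asymptotic normality for tensor sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor sliced inverse regression (SIR) estimates a dimension reduction subspace by solving coupled eigenvalue problems. We give a short, self-contained proof of the asymptotic normality theorem of Ding and Cook (2015), with their limit distribution and under their linearity, moment, variation and slice-size conditions. We make three requirements explicit: the leading eigenvalues are simple, the slice size $c$ tends to infinity, and the tail condition holds in both tails of the response. One identity and two second moments handle the slicing, and one inequality uncouples the modes. The theorem holds with its original centering when within-slice covariances have divisor $c-1$, as in the result on which the original proof relies. For the matrix of slice means, which is the estimator printed in that paper, the same limit holds about a shifted center. The shift vanishes under an explicit eigenvector condition, and otherwise the printed statement is false.

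*AMS subject classifications:* 62B05, 62F12, 62H12

*Keywords:* Sufficient dimension reduction; Sliced inverse regression; Tensor data; Asymptotic normality

## 1. Introduction

Sliced inverse regression (SIR), due to Li [7], looks for a few linear combinations of a predictor that carry all of its information about a response $Y$. It sorts the sample by $Y$, cuts it into slices, and extracts directions from the slice means. Its large sample theory with many small slices was developed by Hsing and Carroll [4] for two observations per slice, and by Zhu and Ng [12] for $c$ observations per slice.

For an array-valued predictor it is natural to reduce each mode separately. Li et al. [6] formulated this problem as dimension folding. Ding and Cook [2] then introduced tensor SIR, which solves one eigenvalue problem per mode, each depending on the solutions of the others. Their main results, Theorems 1 and 2 of [2], state that the estimated bases are asymptotically normal. Their argument imports the slicing theory of [12]. It then follows Hung et al. [5] in expanding the coupled eigenequations column by column, assuming that such an expansion exists. We know of no other proof.

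In this paper we replace both parts by short direct arguments. The slicing error is written exactly as a sum of three kinds of terms, of which one is bounded by the length of a polygon and two by their conditional variances. The coupling disappears to first order because a projection cannot increase a norm: each mode's population matrix is largest at the true subspaces of the other modes, so its derivative there is zero. No result of [2,4,5,12] is used.

Read literally, the theorems of [2] are false, so we specify what is proved. The estimator defined there uses the second moment matrix of the slice means, whereas the proof there applies the theory of [12], which concerns within-slice covariances with divisor $c-1$. The two matrices differ by a term of order $1/c$, which exceeds $n^{-1/2}$. For the second matrix we prove the stated conclusions. For the first we prove the same limits about a shifted center, and determine exactly when the shift can be omitted. Throughout, we require simple leading eigenvalues, $c\to\infty$, and the tail condition in both tails. The first requirement identifies the target, and examples show that the other two cannot be dropped.

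Section 2 reviews tensor SIR, and Section 3 states the results. Section 4 relates them to earlier work. Section 5 gives the examples, and Section 6 concludes. The complete proof is in the Appendix.

## 2. Tensor SIR

Let $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_m}$ have mean zero and finite second moments, and let $Y$ be real. Put $x=\mathrm{vec}(\mathcal X)\in\mathbb R^u$, $u_{-k}=u/p_k$ and $\mathcal M=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_B$ for the orthogonal projection onto $\mathrm{Span}(B)$, and $^+$ for the Moore–Penrose inverse.

For a tuple $G=(G_1,\dots,G_m)$ of full rank $p_k\times d_k$ matrices, let $|G|=\max_k\|G_k\|$ and $P_G=P_{G_m}\otimes\cdots\otimes P_{G_1}$. Let $P_{G,-k}$ be the same product without its $k$-th factor. For $\alpha\in\mathbb R^u$, let $\alpha_{(k)}$ be the $p_k\times u_{-k}$ unfolding of the corresponding tensor, ordered so that $(P_G\alpha)_{(k)}=P_{G_k}\alpha_{(k)}P_{G,-k}$.

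Define $S_k(M,P)$, linearly in the $u\times u$ matrix $M$, by

$$S_k(\alpha\beta^T,P)=\alpha_{(k)}P\beta_{(k)}^T,$$

and write $S_k(M)=S_k(M,I)$.

### 2.1. The population problem

Let $g=g(Y)=\mathrm E(x|Y)$ and $\epsilon=x-g$, and set

$$\Sigma=\mathrm E(xx^T),\qquad Q=\mathrm E(\epsilon\epsilon^T),\qquad \Omega=\mathrm E(gg^T)=\Sigma-Q,$$

$$\Omega_k=S_k(\Sigma),\qquad \Sigma_k=S_k(\Omega)=\mathrm E(g_{(k)}g_{(k)}^T).$$

The central tensor subspace is $\mathrm{Span}(B_m\otimes\cdots\otimes B_1)$, where the semi-orthogonal $p_k\times d_k$ matrices $B_k$ have the smallest dimensions for which $Y$ and $x$ are independent given $(B_m\otimes\cdots\otimes B_1)^Tx$. The linearity condition of [2] is that, for some $p_k\times d_k$ matrices $A_k$,

$$\mathrm E(x_{(k)}\mid B_k^Tx_{(k)})=A_kB_k^Tx_{(k)},\qquad k\in\mathcal M. \tag{1}$$

We assume throughout that (1) holds, that each $\Omega_k$ is nonsingular, and that the $d_k$ largest eigenvalues $\lambda_{k,1}>\cdots>\lambda_{k,d_k}$ of each $\Sigma_k$ are simple. Let $\Gamma_k=(\gamma_{k,1},\dots,\gamma_{k,d_k})$ hold corresponding unit eigenvectors, and let $\Gamma=(\Gamma_1,\dots,\Gamma_m)$. The population criterion of tensor SIR is

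$$\mathrm E\|g-P_Gg\|^2=\mathrm{tr}(\Omega)-\mathrm{tr}(\Omega P_G). \tag{2}$$

**Lemma 1.** *For every $k\in\mathcal M$, $S_k(\Omega,P_{\Gamma,-k})=\Sigma_k$ and $\mathrm{Span}(\Omega_k^{-1}\Gamma_k)=\mathrm{Span}(B_k)$. A tuple $G$ minimizes (2) if and only if $P_{G_k}=P_{\Gamma_k}$ for all $k$.*

Thus $\Gamma_k$ and $\Sigma_k$ agree with the matrices so named in [2].

### 2.2. The estimators

For symmetric $M$, let $\Phi_k(M,G)$ hold unit eigenvectors for the $d_k$ largest eigenvalues of $S_k(M,P_{G,-k})$, in decreasing order. Eigenvectors are always signed to have nonnegative inner products with the corresponding columns of $\Gamma_k$.

The tensor SIR algorithm starts from the leading $d_k$ eigenvectors of each $S_k(M)$. In each sweep it replaces $G_k$ by $\Phi_k(M,G)$, for $k=1,\dots,m$ in turn. This is the higher-order orthogonal iteration of [1].

**Definition 1.** A *fit to $M$* is either the limit of this algorithm, or a global maximizer of $\mathrm{tr}(MP_G)$ written in bases for which $G_k=\Phi_k(M,G)$, $k\in\mathcal M$.

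Such bases exist because $\mathrm{tr}(MP_G)=\mathrm{tr}\{P_{G_k}S_k(M,P_{G,-k})\}$, so that a maximizing $G_k$ spans a leading eigenspace.

Sort an iid sample $(x_i,Y_i)$, $i=1,\dots,n$, by response, breaking ties by index. Cut it into consecutive slices $J_s$ of size $c\ge2$, with means $\bar x_s$. Put

$$\hat\Sigma=\frac1n\sum_ix_ix_i^T,\qquad \hat Q=\frac{c}{n(c-1)}\sum_s\sum_{i\in J_s}(x_i-\bar x_s)(x_i-\bar x_s)^T,\qquad \hat\Omega_k=S_k(\hat\Sigma).$$

Let $\hat\Gamma$ be a fit to

$$\hat\Omega=\hat\Sigma-(1-\kappa_n)\hat Q,\qquad\text{where }\kappa_n=0\ \text{ or }\ \kappa_n=1/c. \tag{3}$$

The choice $\kappa_n=0$ gives the estimator of Zhu and Ng [12] (see also [8, Section 2]), on which the proof in [2] is based. The choice $\kappa_n=1/c$ gives $\hat\Omega=(c/n)\sum_s\bar x_s\bar x_s^T$, the definition printed in [2]. We treat both at once.

## 3. Large sample properties

We first describe the fit as a function of its input. For a $u\times u$ matrix $\Delta$, let $D_k(\Delta)$ be the matrix with columns

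$$(\lambda_{k,j}I-\Sigma_k)^+S_k(\Delta,P_{\Gamma,-k})\gamma_{k,j},\qquad j=1,\dots,d_k, \tag{4}$$

and let $D=(D_1,\dots,D_m)$.

**Lemma 2.** *For symmetric $M$ near $\Omega$, both kinds of fit exist, are unique, and equal the same tuple $\Gamma(M)$. The map $M\mapsto\Gamma(M)$ is smooth, $\Gamma(\Omega)=\Gamma$, and its derivative at $\Omega$ is $D$. For some constant $C$, the algorithm after $\ell$ sweeps is within $(C\|M-\Omega\|)^{\ell+1}$ of $\Gamma(M)$.*

The remaining conditions are Assumptions 1–4 of [2], read as explained in Section 4.1. Fix $b>0$ and $r>0$, put $q=4+b$, and suppose that

$$\tau=1/2-\max\{2r,2/q\}>0.$$

**Assumption 1.** All slices have the same size $c=c_n$, with $c\to\infty$ and $c=O(n^\tau)$.

**Assumption 2.** $\mathrm E\|x\|^q<\infty$.

**Assumption 3.** For each $t>0$, the supremum of $\sum_{i<n}\|g(y_{i+1})-g(y_i)\|$ over $-t\le y_1\le\cdots\le y_n\le t$ is $o(n^r)$.

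**Assumption 4.** There are $t_0>0$ and a nondecreasing real function $h$ such that $\|g(y)-g(y')\|\le|h(y)-h(y')|$ whenever $y,y'\ge t_0$ or $y,y'\le-t_0$. Moreover, as $t\to\infty$,

$$|h(t)|^qP(Y>t)\to0\qquad\text{and}\qquad |h(-t)|^qP(Y<-t)\to0.$$

**Lemma 3.** *Under Assumptions 1–4, $\hat Q=n^{-1}\sum_i\epsilon_i\epsilon_i^T+o_p(n^{-1/2})$.*

Let $Z_\Sigma$ and $Z_Q$ be random matrices whose stacked vectorization $W_1$ is normal, with mean zero and covariance matrix $\mathrm{cov}[(x^T\otimes x^T,\epsilon^T\otimes\epsilon^T)^T]$. Then $W=\mathrm{vec}(Z_\Sigma-Z_Q)$ has covariance matrix $\mathrm{cov}(x\otimes x-\epsilon\otimes\epsilon)$. For large $n$, define

$$\Gamma^{(n)}=\Gamma(\Omega+\kappa_nQ).$$

In particular, $\Gamma^{(n)}=\Gamma$ when $\kappa_n=0$.

**Theorem 1.** *Under the conditions of Section 2.1 and Assumptions 1–4, jointly in $k\in\mathcal M$,*

$$\sqrt n\,(\hat\Gamma_k-\Gamma_k^{(n)})\xrightarrow{d}D_k(Z_\Sigma-Z_Q).$$

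**Theorem 2.** *Under the same conditions, jointly in $k\in\mathcal M$,*

$$\sqrt n\,(\hat\Omega_k^{-1}\hat\Gamma_k-\Omega_k^{-1}\Gamma_k^{(n)})\xrightarrow{d}\Omega_k^{-1}\{D_k(Z_\Sigma-Z_Q)-S_k(Z_\Sigma)\Omega_k^{-1}\Gamma_k\}.$$

These are the limits $J_mW$ and $HW_1$ of [2], as Section 4.1 verifies. When $\kappa_n=0$ we have $\hat\Omega-\Omega=O_p(n^{-1/2})$, so by Lemma 2 both theorems also hold if the algorithm is stopped after any positive number of sweeps.

The next result settles the printed statement for the slice-mean estimator.

**Corollary 1.** *Assume the conditions of Theorem 1, with $\kappa_n=1/c$. If every $\gamma_{k,j}$ is an eigenvector of $S_k(Q,P_{\Gamma,-k})$, then $\Gamma^{(n)}=\Gamma$ for large $n$. Otherwise $\sqrt n\,|\hat\Gamma-\Gamma|$ and $\sqrt n\max_k\|\hat\Omega_k^{-1}\hat\Gamma_k-\Omega_k^{-1}\Gamma_k\|$ tend to infinity in probability.*

## 4. Connections with earlier work

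### 4.1. Comparison with the original statements

Let $T_k$ and $K=K_{p_k,u_{-k}}$ be the permutation matrices with $T_k\alpha=\mathrm{vec}(\alpha_{(k)})$ and $KT_k\alpha=\mathrm{vec}(\alpha_{(k)}^T)$. In [2], the block of $J_m$ belonging to $\gamma=\gamma_{k,j}$ is

$$\{\gamma\otimes\mathrm{vec}(P)\otimes\Lambda\}^T(KT_k\otimes T_k),\qquad P=P_{\Gamma,-k},\quad \Lambda=(\lambda_{k,j}I-\Sigma_k)^+.$$

Write $P=\sum_l\zeta_l\zeta_l^T$. This block sends $\mathrm{vec}(\alpha\beta^T)$ to

$$\sum_l(\zeta_l^T\beta_{(k)}^T\gamma)\,\Lambda\alpha_{(k)}\zeta_l=\Lambda S_k(\alpha\beta^T,P)\gamma,$$

so it is the matrix of (4). The matrix $H$ of [2] is the Jacobian of $(\Sigma,Q)\mapsto\{S_k(\Sigma)^{-1}\Gamma_k(\Sigma-Q)\}_{k\in\mathcal M}$. By the chain rule, $HW_1$ is the limit in Theorem 2.

Our hypotheses differ from the printed ones in three places.

1. The inequalities $\lambda_{k,1}>\cdots>\lambda_{k,d_k}\ge0$ in [2] also allow $\lambda_{k,d_k}=0$ with $d_k<p_k$. In that case $\gamma_{k,d_k}$ is an arbitrary unit vector in a null space of dimension at least two, so the target is undefined. Simplicity excludes only this case.
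2. We read $c=O(n^\tau)$ as including $c\to\infty$. For bounded $c$ the stated covariance can be wrong (Example 2).
3. The tail condition in [2] is displayed only for the right tail. The left tail is also needed (Example 3).

### 4.2. Comparison with earlier proofs

Splitting the slicing error into signal, cross and noise terms, and conditioning on the responses, are ideas from [4,12]. Lemma 3 is the linear expansion behind the theorem of [12] for growing $c$, and only its short derivation is our contribution. Centering the signal within slices makes the cross term a sum of orthogonal terms, so a single bound on the signal controls both.

The first-order cancellation between modes was found by calculation in [5, Lemma 3.2] for $m=2$, and in [2] for general $m$. We obtain it from inequality (A.1), which also yields the differentiability and consistency that the delta method needs. Perturbation theory for multilinear approximation is studied in [3]. The sufficiency of one or two sweeps is known in other tensor models [9,11].

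Li and Zhu [8] found a bias of order $1/c$ in sliced average variance estimation. In ordinary SIR the choice of $\kappa_n$ is harmless, because the eigenvectors of (3) relative to $\hat\Sigma$ do not depend on it. Tensor SIR extracts eigenvectors before standardizing and loses this invariance.

## 5. Examples

These examples concern the scope of the theorems and are not used in their proofs.

**Example 1** (*The shift can be nonzero*). Let $Y\sim N(0,1)$ and $\mathcal X=Ye_1e_1^T+\mathcal E\in\mathbb R^{2\times2}$. The columns of $\mathcal E$ are $N(0,\Psi)$, independent of each other and of $Y$, where $\Psi$ has unit diagonal and off-diagonal entry $\theta\in(-1,1)$.

Here $B_1\propto\Psi^{-1}e_1$ and $B_2=e_1$. The columns of $\mathcal X$ are independent and normal, and both of their covariance matrices send $B_1$ to a multiple of $e_1$, so (1) holds. Assumptions 2–4 hold with $h(t)=t$.

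We have $\Gamma_1=\Gamma_2=e_1$, and $S_1(Q,P_{\Gamma,-1})=\Psi$. For $\theta\neq0$, $e_1$ is not an eigenvector of $\Psi$. By Corollary 1, the slice-mean estimator is then not $\sqrt n$ consistent for any $c$ satisfying Assumption 1.

**Example 2** (*Bounded slices*). In Example 1 take $\theta=0$, $c=2$ and $\kappa_n=0$. Then $\hat\Omega=n^{-1}\sum_ix_ix_{i'}^T$, where $i'$ is the other member of the slice of $i$. The bounds in the proof of Lemma 3 still give $\hat\Omega-\Omega=O_p(n^{-1/2})$.

Since $D_1(\Delta)=\Delta_{21}e_2$, the second coordinate of $\sqrt n(\hat\Gamma_1-\Gamma_1)$ is $n^{-1/2}\sum_ix_{i2}x_{i'1}+o_p(1)$. Given the responses and the first coordinates, the leading term is normal with variance $n^{-1}\sum_ix_{i1}^2\to2$. The formula of Theorem 1 would give variance $1$.

**Example 3** (*An uncontrolled left tail*). Take $m=1$, $p_1=d_1=2$ and $\kappa_n=0$, with $c$ as in Assumption 1. Let $\xi\sim\mathrm{Bernoulli}(1/2)$, $\epsilon\sim N(0,I_2)$ and $N$ be independent, where $P(N=0)=1/2$ and $P(N=j)\propto j^{-9/8}$ for $j\ge1$. With $a=(1,1)^T$, put

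$$Y=\xi-2N,\qquad x=g(Y)+\epsilon,\qquad g(Y)=\begin{cases}(-1)^\xi e_1,&N=0,\\(-1)^\xi a,&N\ge1.\end{cases}$$

The function $g$ has a Lipschitz extension to $\mathbb R$, and $Y\le1$. Hence every hypothesis except the left tail condition holds, with $h$ linear. The vector $a$ is not an eigenvector of $\Omega=(aa^T+e_1e_1^T)/2$.

Let $T$ be the total within-slice sum of squares of the signs $(-1)^{\xi_i}$, over slices contained in $\{Y<0\}$. With probability tending to one, the number of observations with $N_i>n^2$ is of order $n^{3/4}$, and these $N_i$ are distinct, since the expected number of tied pairs is $O(n^{-1/2})$. Their signs are then iid in sorted order, so $T/\sqrt n\to\infty$ in probability.

At most two other slices have nonconstant $g$. Therefore (A.2) and (A.3) give

$$\hat\Omega=\Omega-\frac{c}{c-1}\,\frac Tn\,aa^T+O_p(n^{-1/2}).$$

If $\hat\Gamma-\Gamma$ were $O_p(n^{-1/2})$, the equation $\hat\gamma_{1,1}^T\hat\Omega\hat\gamma_{1,2}=0$ would force $T(a^T\gamma_{1,1})(a^T\gamma_{1,2})=O_p(\sqrt n)$, a contradiction.

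## 6. Discussion

The two halves of the proof are independent. Lemma 2 is deterministic and applies to any consistent symmetric estimator of $\Omega$. Lemma 3 uses no tensor structure, and uses Assumptions 3 and 4 only to show that the within-slice sum of squares of $g$ is $o_p(\sqrt n)$. As in [2], the dimensions $p_k$ and $d_k$ are fixed and known. For inference with small slices, Corollary 1 favors $\kappa_n=0$.

## Appendix

Besides standard limit theorems and the implicit function theorem, we use one elementary fact [10, Theorem 1]. A simple eigenvalue $\lambda$ of a real symmetric matrix $S$, and its unit eigenvector $\gamma$, extend to smooth functions near $S$, with $d\gamma=(\lambda I-S)^+(dS)\gamma$.

**Proof of Lemma 1.** The sufficient reduction is a function of $B_k^Tx_{(k)}$, so $Y$ and $x$ are independent given $B_k^Tx_{(k)}$. Taking expectations in (1) given $Y$ therefore yields $g_{(k)}=A_kB_k^Tg_{(k)}$. Hence $\mathrm{Span}(\Sigma_k)\subseteq\mathrm{Span}(A_k)$ has dimension at most $d_k$, and $P_{\Gamma_k}g_{(k)}=g_{(k)}$ almost surely.

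Applying this in each mode gives $g_{(k)}P_{\Gamma,-k}=g_{(k)}$ and $P_\Gamma g=g$. Thus $S_k(\Omega,P_{\Gamma,-k})=\Sigma_k$, and (2) vanishes at $\Gamma$. Any minimizer $G$ then has $P_Gg=g$, so $\mathrm{Span}(\Sigma_k)\subseteq\mathrm{Span}(G_k)$.

If $d_k=p_k$, the remaining claims are trivial. Otherwise simplicity forces $\mathrm{rank}(\Sigma_k)=d_k$, so $G_k$, $\Gamma_k$ and $A_k$ have the same span. Multiplying (1) on the right by $x_{(k)}^TB_k$ and taking expectations gives $\Omega_kB_k=A_kB_k^T\Omega_kB_k$, so $\Omega_kB_k$ has that span too. ∎

**Proof of Lemma 2.** By Lemma 1 and simplicity, $\Phi=(\Phi_1,\dots,\Phi_m)$ is smooth near $(\Omega,\Gamma)$, with $\Phi(\Omega,\Gamma)=\Gamma$ and $\partial_M\Phi(\Omega,\Gamma)=D$. For every vector $z$ and every full rank tuple $G$,

$$z^TS_k(\Omega,P_{G,-k})z=\mathrm E\|P_{G,-k}\,g_{(k)}^Tz\|^2\le\mathrm E\|g_{(k)}^Tz\|^2=z^T\Sigma_kz, \tag{A.1}$$

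with equality at $G=\Gamma$. A smooth function has zero derivative at an interior maximum. As $z$ is arbitrary, the symmetric matrix $S_k(\Omega,P_{G,-k})$ has zero derivative in $G$ at $\Gamma$. Hence

$$\partial_G\Phi(\Omega,\Gamma)=0.$$

By the implicit function theorem, for $M$ near $\Omega$ the equation $G=\Phi(M,G)$ has exactly one solution $\Gamma(M)$ near $\Gamma$. This solution is smooth in $M$ and has derivative $D$ at $\Omega$. It remains to identify it with the two fits.

*The algorithm.* Put $\delta=\|M-\Omega\|$. The starting value and $\Gamma(M)$ are smooth in $M$ and agree at $\Omega$, so they are within $C_0\delta$ of each other. On the ball $|G-\Gamma(M)|\le C_0\delta$ we have $\partial_G\Phi(M,G)=O(\delta)$, so

$$|\Phi(M,G)-\Gamma(M)|\le C_1\delta\,|G-\Gamma(M)|.$$

When $C_1\delta<1$, each update stays in this ball, and each sweep multiplies the distance to $\Gamma(M)$ by at most $C_1\delta$.

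*The maximizer.* Maximizers exist by compactness. Let $M\to\Omega$, and let $G$ be a maximizer for $M$. Every limit point of $G$ minimizes (2), so $P_{G_k}\to P_{\Gamma_k}$ by Lemma 1. Then $S_k(M,P_{G,-k})\to\Sigma_k$, and so $G=\Phi(M,G)\to\Gamma$. By local uniqueness, $G=\Gamma(M)$ once $M$ is close to $\Omega$. ∎

**Proof of Lemma 3.** Write $g_i=g(Y_i)$. For $i\in J_s$ put $w_i=g_i-\bar g_s$, so that $x_i-\bar x_s=w_i+\epsilon_i-\bar\epsilon_s$. Since the $w_i$ sum to zero in each slice, expansion gives

$$n\hat Q-\sum_i\epsilon_i\epsilon_i^T=\frac{c}{c-1}(R+L+L^T)-\frac{U+U^T}{c-1}, \tag{A.2}$$

where

$$R=\sum_iw_iw_i^T,\qquad L=\sum_iw_i\epsilon_i^T,\qquad U=\sum_s\ \sum_{i<j\text{ in }J_s}\epsilon_i\epsilon_j^T.$$

Put $\rho=\sum_i\|w_i\|^2$ and $v_i=\mathrm E(\|\epsilon_i\|^2|Y_i)$. By Assumption 2, $\sum_iv_i^2=O_p(n)$.

Given $\mathcal Y=(Y_1,\dots,Y_n)$, the slices and the $w_i$ are fixed, and the $\epsilon_i$ are independent with mean zero. The summands of $L$ are therefore orthogonal, as are those of $U$. Using $2v_iv_j\le v_i^2+v_j^2$ for the last bound, we get

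$$\|R\|\le\rho,\qquad \mathrm E(\|L\|^2|\mathcal Y)\le\rho\Big(\sum_iv_i^2\Big)^{1/2},\qquad \mathrm E(\|U\|^2|\mathcal Y)\le\frac{c-1}{2}\sum_iv_i^2. \tag{A.3}$$

Since $c\to\infty$, the conditional Markov inequality shows that (A.2) is $o_p(\sqrt n)$, provided $\rho=o_p(\sqrt n)$.

To bound $\rho$, let $V=\sum_{i<n}\|g(Y_{(i+1)})-g(Y_{(i)})\|$ be the length of the polygon through the sorted values. Let $V_s$ be the length of its part within slice $s$. For $i\in J_s$ we have $\|w_i\|\le V_s$, so

$$\rho\le c\sum_sV_s^2\le cV^2.$$

By the definition of $\tau$, it now suffices to show that $V=o_p(n^r+n^{1/q})$.

Fix $\eta>0$. The intervals $I_n=\{t:|h(t)|\le\eta n^{1/q}\}$ increase to $\mathbb R$. If the right endpoint $t_n$ of $I_n$ is finite, then

$$nP(Y>t_n)=\lim_{t\downarrow t_n}nP(Y>t)\le\eta^{-q}\sup_{t>t_n}|h(t)|^qP(Y>t)\to0,$$

and likewise on the left. So, with probability tending to one, all responses lie in the closure of $I_n$.

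Split this closure into at most five pieces: $[-t_0,t_0]$, the two open intervals beside it, and the endpoints. Steps of the polygon within $[-t_0,t_0]$ total $o(n^r)$ by Assumption 3. Steps within either open interval are bounded by increments of $h$, which telescope to at most $2\eta n^{1/q}$. Steps within an endpoint are zero, and at most four steps pass between pieces. Thus

$$V\le o(n^r)+4\eta n^{1/q}+8\max_i\|g_i\|.$$

Finally, $\mathrm E\|g\|^q<\infty$ gives $nP(\|g\|>\eta n^{1/q})\to0$, so $\max_i\|g_i\|\le\eta n^{1/q}$ with probability tending to one. As $\eta$ is arbitrary, the claim follows. ∎

**Proof of Theorems 1 and 2.** By Lemma 3 and the central limit theorem,

$$\sqrt n(\hat\Sigma-\Sigma,\ \hat Q-Q)\xrightarrow{d}(Z_\Sigma,Z_Q).$$

Put $M_n=\Omega+\kappa_nQ$. Since $\kappa_n\to0$, we have $M_n\to\Omega$, and (3) gives $\sqrt n(\hat\Omega-M_n)\xrightarrow{d}Z_\Sigma-Z_Q$.

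By Lemma 2, $\hat\Gamma=\Gamma(\hat\Omega)$ with probability tending to one. The derivative of $\Gamma(\cdot)$ is continuous, so

$$\sqrt n(\hat\Gamma-\Gamma^{(n)})=D\{\sqrt n(\hat\Omega-M_n)\}+o_p(1).$$

This proves Theorem 1, jointly with the convergence of $\sqrt n(\hat\Sigma-\Sigma)$. Theorem 2 follows from Slutsky's theorem and the identity

$$\hat\Omega_k^{-1}\hat\Gamma_k-\Omega_k^{-1}\Gamma_k^{(n)}=\hat\Omega_k^{-1}\{\hat\Gamma_k-\Gamma_k^{(n)}-S_k(\hat\Sigma-\Sigma)\Omega_k^{-1}\Gamma_k^{(n)}\}.\qquad∎$$

**Proof of Corollary 1.** The null space of $(\lambda_{k,j}I-\Sigma_k)^+$ is $\mathrm{Span}(\gamma_{k,j})$, so the eigenvector condition is equivalent to $D(Q)=0$.

If it holds, then for large $c$, $\gamma_{k,j}$ is the $j$-th eigenvector of $\Sigma_k+S_k(Q,P_{\Gamma,-k})/c$. Hence $\Phi(\Omega+Q/c,\Gamma)=\Gamma$, and local uniqueness gives $\Gamma^{(n)}=\Gamma$.

If it fails, then $c(\Gamma^{(n)}-\Gamma)\to D(Q)\ne0$, while $\sqrt n/c\to\infty$. Both divergences follow from Theorems 1 and 2. ∎
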